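# Optimal consumption and investment with prescribed lognormal wealth laws at all dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klüppelberg and Pergamenchtchikov maximized logarithmic utility over deterministic strategies under uniform bounds on Value-at-Risk and Expected Shortfall. We determine how far such a strategy can be improved without changing the law of wealth at any date, and hence without changing either risk measure at any level. The market is of Black–Scholes type with a deterministic, bounded, non-vanishing market price of risk. For every bounded deterministic strategy whose consumption rate is bounded away from zero, there is a unique best adapted strategy with the same wealth laws. We characterize it and estimate its gain in closed form. If the given stock holdings are of order $\varepsilon$, the gain is of order $\varepsilon^{2/3}$, with an explicit constant. For a nearly slack Value-at-Risk bound with a sufficiently small tail level, the gain is an explicit fraction of the utility lost to the bound. For long horizons this fraction can be arbitrarily close to one.

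## 1 Introduction

Limits on Value-at-Risk (VaR) and Expected Shortfall (ES) restrict the distribution of wealth. Emmer, Klüppelberg and Korn [7] and Basak and Shapiro [1] studied such limits at the terminal date. Klüppelberg and Pergamenchtchikov imposed them at every date, for power utility in [13] and for logarithmic utility in [14]. The optimal portfolio in [14] is Merton's portfolio times a deterministic multiplier smaller than one.

The optimization in [14] runs over deterministic strategies, a restriction motivated there by the deterministic market coefficients. The extension to jump diffusions in [16] keeps this restriction. A different line of work bounds the projected risk of the current position, and there scaling down Merton's portfolio is optimal among adapted strategies; see Pirvu and Žitković [17].

A natural response to the use of adapted strategies is to tighten the rule, for instance by adding confidence levels. We consider the tightest rule of this kind: at every date, wealth must have *exactly the same law* as under a given deterministic strategy. A gain that survives this rule survives every constraint on the one-date laws of wealth which the given strategy satisfies.

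We solve this problem under the assumptions of Section 2. It splits into one concave variational problem on the real line for each date. The gain is positive unless the given strategy holds no stocks up to some date and Merton's portfolio afterwards. Near the riskless strategy the conclusion is this:

*Wealth laws produced by holding a fraction of order $\varepsilon$ of Merton's portfolio are best produced by holding a fraction of order $\varepsilon^{2/3}$ and absorbing the additional fluctuations in consumption.*

Prescribing distributions in portfolio choice goes back to Dybvig [5], whose rearrangement idea we use. The closest work we know is that of Guo, Langrené, Loeper and Ning [9]. They prescribe the terminal law of wealth, allow cash withdrawals, and treat the Fokker–Planck equation as a convex constraint. Elizalde and Sturm [6] prescribe the law of a consumption stream over finitely many periods. Optimization with all one-dimensional marginals fixed has been studied for martingales and supermartingales, for example in [11] and [2]. Those problems contain neither a risk premium nor a utility of consumption.

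Our upper bound uses the Markovian projection of Gyöngy [10]; see also [3]. Our construction uses the superposition principle of Figalli [8] and Trevisan [19]. It rests on the familiar fact that extra noise can be offset by a drift without changing marginal laws. We know of no earlier solution of a consumption problem with the wealth law prescribed at all dates.

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the proofs, except for two lemmas which are proved in the Appendix.

## 2 Formulating the problem

### 2.1 The model and first results

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. Throughout, the interest rate $r_t$ and the market price of risk $\theta_t\in\mathbb R^d$ are deterministic bounded Borel functions, and $\theta_t\neq0$ for almost all $t$. A prime denotes transposition and a dot denotes a derivative. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and
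$$(y,\theta)_t=\int_0^ty_u'\theta_u\,du,\qquad \|y\|_t^2=(y,y)_t,\qquad R_t=\int_0^tr_u\,du,\qquad \omega(t)=T-t+1 .$$

As in [14], a strategy $\nu=(y,v)$ consists of the volatility vector $y_t\in\mathbb R^d$ of the portfolio and the proportional consumption rate $v_t\ge0$. Its wealth solves
$$dX^\nu_t=X^\nu_t(r_t+y_t'\theta_t-v_t)\,dt+X^\nu_ty_t'\,dW_t,\qquad X_0^\nu=x>0,$$
and its utility is
$$J(\nu)=\mathbf E\Big(\int_0^T\ln(v_tX_t^\nu)\,dt+\ln X^\nu_T\Big).$$
The class $\mathcal V$ of admissible strategies consists of the progressively measurable $\nu$ with
$$\int_0^T\big(|y_t|^2+v_t+(\ln v_t)_-\big)dt<\infty\ \text{ a.s.},\qquad \mathbf E\Big(\int_0^T(\ln (v_tX_t^\nu))_-\,dt+(\ln X_T^\nu)_-\Big)<\infty .$$
Let $\mathcal U\subset\mathcal V$ be the deterministic strategies. Let $\mathcal U_0\subset\mathcal U$ be those for which $y$, $v$ and $1/v$ are bounded.

Put $V_t=\int_0^tv_u\,du$. For $\nu\in\mathcal U$ the variable $\ln X^\nu_t$ is normal, with mean and standard deviation
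$$m_t=\ln x+R_t-V_t+(y,\theta)_t-\tfrac12\|y\|_t^2,\qquad s_t=\|y\|_t .$$
Consequently,
$$J(\nu)=(T+1)\ln x+\int_0^T\omega\big(r+y'\theta-\tfrac12|y|^2\big)dt+\int_0^T(\ln v-\omega v)\,dt. \tag{2.1}$$
Merton's strategy $\nu^0=(\theta,1/\omega)$ maximizes $J$ over all of $\mathcal V$; see [14, Section 2].

Fix $0<\alpha<1/2$ and $0<\zeta<1$, and put $q=-\Phi^{-1}(\alpha)$. Let $Q_t$ be the $\alpha$-quantile of $X_t^\nu$. The uniform VaR bound of [14] requires $Q_t\ge(1-\zeta)xe^{R_t}$ for all $t\le T$. The uniform ES bound requires the same of $\mathbf E(X_t^\nu\mid X^\nu_t\le Q_t)$. For $\nu\in\mathcal U$ both take the form
$$L_t(\nu):=(y,\theta)_t-V_t-F(\|y\|_t)\ge\ln(1-\zeta),\qquad 0\le t\le T. \tag{2.2}$$
Here $F(u)=qu+u^2/2$ for VaR and $F(u)=-\ln(\Phi(-q-u)/\alpha)$ for ES.

### 2.2 Strategies with the same wealth laws

**Definition 2.1.** For $\nu\in\mathcal V$, let $\mathcal M(\nu)$ be the set of $\tilde\nu\in\mathcal V$ such that $X_t^{\tilde\nu}$ and $X_t^\nu$ have the same law for every $t\in[0,T]$. A set $\mathcal A\subset\mathcal V$ is a *marginal constraint* if $\mathcal M(\nu)\subset\mathcal A$ whenever $\nu\in\mathcal A$.

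Any family of VaR and ES bounds, at any levels and dates, is a marginal constraint. For $\nu\in\mathcal U_0$ we study the gain
$$G(\nu)=\sup_{\tilde\nu\in\mathcal M(\nu)}J(\tilde\nu)-J(\nu). \tag{2.3}$$

## 3 Optimization with prescribed laws: main results

### 3.1 The optimal strategy and its gain

We first define the problem for a single date. Its parameters are $p=(\theta,y,v,s)$, where $\theta,y\in\mathbb R^d$, $\theta\ne0$ and $v,s>0$. Write $\langle f\rangle=\int_{\mathbb R} f\varphi\,dz$ and
$$g(u)=|\theta|\sqrt{|y|^2+u}-y'\theta-u/2,\qquad u\ge-|y|^2 .$$
For a locally absolutely continuous function $h\ge-|y|^2$ on $\mathbb R$, set
$$\eta_h=\sqrt{|y|^2+h},\qquad \kappa_h(z)=v+g(h(z))+\frac{zh(z)-\dot h(z)}{2s}. \tag{3.1}$$
The variable $z$ is standardized log-wealth and $h$ is the added squared volatility. The function $\kappa_h$ is the consumption rate which keeps the law of wealth unchanged.

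Let $\mathcal H$ be the set of such $h$ with $\langle|h|\rangle<\infty$ and $\kappa_h\ge0$ a.e., and define
$$\Lambda(p)=\sup_{h\in\mathcal H}\langle\ln(\kappa_h/v)\rangle. \tag{3.2}$$
Since $g(0)\ge0$, we have $\Lambda\ge0$. The next lemma is proved in Section A.1.

**Lemma 3.1.** *Problem (3.2) has a unique maximizer $h$. The functions $\eta=\eta_h$ and $\kappa=\kappa_h$ are smooth and positive, and they satisfy*
$$\dot\kappa=s\kappa\Big(\frac{|\theta|}{\eta}-1\Big). \tag{3.3}$$
*In particular, $e^{sz}\kappa(z)$ is increasing.*

For $\nu\in\mathcal U_0$ put $t_0=\sup\{t\le T:s_t=0\}$ and $p_t=(\theta_t,y_t,v_t,s_t)$. For almost all $t>t_0$, Lemma 3.1 with $p=p_t$ provides functions $h_t,\eta_t,\kappa_t$.

**Theorem 3.2.** *For every $\nu\in\mathcal U_0$,*
$$G(\nu)=\int_{t_0}^T\Lambda(p_t)\,dt .$$
*The supremum in (2.3) is attained by a strategy $\hat\nu$ which is unique up to $dt\otimes\mathbf P$-null sets. It equals $\nu$ on $[0,t_0]$, and for $t>t_0$*
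$$\hat y_t=\eta_t(Z_t)\frac{\theta_t}{|\theta_t|},\qquad \hat v_t=\kappa_t(Z_t),\qquad Z_t=\frac{\ln X^{\hat\nu}_t-m_t}{s_t}. \tag{3.4}$$

Thus the optimal portfolio is still a multiple of Merton's. By (3.3), the multiplier is the reciprocal of the elasticity of consumption with respect to wealth.

The value $\Lambda$ is controlled by a minimum over one real variable,
$$D(p)=\min_{\gamma>0}\Big\{\ln\Big(1+\frac{|\theta-\gamma y|^2}{2\gamma v}\Big)+\frac{(\gamma-1)^2s^2}{2}\Big\}. \tag{3.5}$$

**Theorem 3.3.** *There is an absolute constant $C_0$ such that, for all $p$,*
$$D(p)-C_0D(p)^2\le\Lambda(p)\le D(p).$$
*Moreover, $\Lambda(p)=0$ if and only if $y=\theta$.*

These two theorems immediately give the following.

**Corollary 3.4.** *If $\nu\in\mathcal U_0$ satisfies a marginal constraint $\mathcal A$, then $\sup_{\mathcal A}J\ge J(\nu)+G(\nu)$, with equality for $\mathcal A=\mathcal M(\nu)$. Hence $\nu$ is optimal among adapted strategies under some marginal constraint if and only if $y_t=\theta_t\mathbf 1_{\{t>t_0\}}$ a.e.*

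For small stock holdings we obtain the exact size of the gain.

**Theorem 3.5.** *Let $\nu^\varepsilon=(y^\varepsilon,v^\varepsilon)\in\mathcal U_0$. Assume that $y^\varepsilon/\varepsilon\to\bar y$ and $v^\varepsilon\to\bar v$ uniformly as $\varepsilon\downarrow0$, where $(\bar y,\bar v)\in\mathcal U_0$ and $\|\bar y\|_t>0$ for $t>0$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{G(\nu^\varepsilon)}{\varepsilon^{2/3}}=\frac34\int_0^T\Big(\frac{2|\theta_t|^4\|\bar y\|_t^2}{\bar v_t^2}\Big)^{1/3}dt . \tag{3.6}$$
*The optimal portfolios satisfy, in $dt\otimes\mathbf P$-measure,*
$$\varepsilon^{-2/3}\,\hat y_t^\varepsilon\longrightarrow\Big(\frac{2\bar v_t\|\bar y\|_t^2}{|\theta_t|^2}\Big)^{1/3}\theta_t .$$

For a positive multiple of Merton's portfolio, the gain cannot take the form of a stochastically larger consumption.

**Proposition 3.6.** *Let $\nu=(\tau\theta,v)\in\mathcal U_0$ with a scalar function $\tau>0$, and let $\tilde\nu\in\mathcal M(\nu)$. If $\tilde v_tX_t^{\tilde\nu}$ dominates $v_tX_t^\nu$ in first stochastic order for almost all $t$, then $\tilde\nu=\nu$ a.e.*

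### 3.2 Value-at-Risk and Expected Shortfall constraints

The solutions in the main VaR and ES theorems of [14] have the form $(\tau\theta,v)\in\mathcal U_0$ with $0\le\tau<1$. This includes the riskless solutions, where $\tau\equiv0$.

**Corollary 3.7.** *Suppose that a strategy of this form satisfies the uniform VaR or ES bound. Then some strategy in $\mathcal V$ satisfies the same bound and has strictly larger utility.*

We now quantify the gain for VaR. As in [14], assume
$$q\ge2(T+1)\|\theta\|_T. \tag{3.7}$$
Let $\lambda_{\max}$ be the positive root of $\|(\omega+\lambda)\theta\|_T=\lambda q$. For $0<\lambda<\lambda_{\max}$ define $\rho=\rho(\lambda)>0$ and the weight $\tau_\lambda$ of [14] by
$$\Big\|\frac{(\omega+\lambda)\theta}{\lambda q+\rho(\omega+\lambda)}\Big\|_T=1,\qquad \tau_\lambda=\frac{\rho(\omega+\lambda)}{\lambda q+\rho(\omega+\lambda)} . \tag{3.8}$$
In these formulas $\rho$ multiplies $\omega+\lambda$. Note that $\|\tau_\lambda\theta\|_T=\rho$. Put
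$$\nu^\lambda=(y^\lambda,v^\lambda)=\Big(\tau_\lambda\theta,\frac1{\omega+\lambda}\Big),\qquad \zeta_\lambda=1-e^{L_T(\nu^\lambda)} .$$
The following lemma restates the solution of [14] in terms of $\lambda$. In [14] it is also assumed that
$$\zeta<1-e^{-q\|\theta\|_T+\|\theta\|_T^2/2}. \tag{3.9}$$
We do not need this, and give a short proof in Section A.2.

**Lemma 3.8.** *Under (3.7), $\zeta_\lambda\in(0,1)$, and $\nu^\lambda$ is the a.e. unique maximizer of $J$ over $\mathcal U$ under the uniform VaR bound with $\zeta=\zeta_\lambda$.*

We compare $G(\nu^\lambda)$ with two quantities. The first is the whole benefit of holding stocks, $H_\lambda=J(\nu^\lambda)-J(0,v^\lambda)$. The second is the utility lost to the bound, $\Pi_\lambda=J(\nu^0)-J(\nu^\lambda)$. Clearly $G(\nu^\lambda)\le\Pi_\lambda$.

**Theorem 3.9.** *Fix $T$ and $\theta$, and assume (3.7).*

*(i) Let $q$ be fixed and $\lambda\uparrow\lambda_{\max}$. Then $\rho\to0$ and $H_\lambda=O(\rho)$, whereas $G(\nu^\lambda)/\rho^{2/3}$ tends to the constant in (3.6) with*
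$$\bar y=\frac{(\omega+\lambda_{\max})\theta}{\lambda_{\max}q},\qquad\bar v=\frac1{\omega+\lambda_{\max}} .$$
*In particular, $G(\nu^\lambda)/H_\lambda\to\infty$.*

*(ii) As $\lambda q\to0$, uniformly in $q$,*
$$\frac{G(\nu^\lambda)}{\Pi_\lambda}=
\frac{\displaystyle\int_0^T\frac{|\theta_t|^2}{\omega(t)}\,\frac{\|\theta\|_t^2}{\omega(t)|\theta_t|^2+\|\theta\|_t^2}\,dt}
{\displaystyle\int_0^T\frac{|\theta_t|^2}{\omega(t)}\,dt+\frac{T\|\theta\|_T^2}{(T+1)q^2}}+o(1).$$

For constant $\theta$ the fraction in (ii) equals
$$\frac{\ln(T+1)-T/(T+1)}{\ln(T+1)+T^2/((T+1)q^2)}. \tag{3.10}$$
For $T=1$, $\alpha=0.01$ and $|\theta|\le0.58$ it is about $0.246$.

**Corollary 3.10.** *The supremum of $G(\nu^\lambda)/\Pi_\lambda$ over all $T$, $\alpha$, $\lambda$ and constant $\theta$ satisfying (3.7), and (3.9) with $\zeta=\zeta_\lambda$, equals one.*

The examples in the proof have long horizons, very small $\alpha$, and $\zeta$ close to one.

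### 3.3 Conclusion

The strategies of [14] are optimal in $\mathcal U$. When their multiplier lies strictly between zero and one, no further condition on the one-date laws of wealth makes them optimal in $\mathcal V$. The smallest remaining gap is exactly $G$.

A condition on volatility does remove the gap. Let $y=\tau\theta$ with $0\le\tau\le1$, and let $\tilde\nu\in\mathcal M(\nu)$ satisfy $\mathbf E|\tilde y_t|^2\le|y_t|^2$. Then
$$\mathbf E\big(\tilde y_t'\theta_t-\tfrac12|\tilde y_t|^2\big)\le y_t'\theta_t-\tfrac12|y_t|^2 .$$
Since $\mathbf E\ln X_t^{\tilde\nu}=m_t$ for all $t$, this gives $\mathbf E\tilde v_t\le v_t$ a.e. Jensen's inequality then gives $J(\tilde\nu)\le J(\nu)$.

## 4 Auxiliary results and proofs

We use three published results on stochastic equations.

**(S)** [19, Theorem 2.5]. Let $a\ge0$ and $b$ be Borel functions on $[0,T]\times\mathbb R$. Let $(\mu_t)$ be a weakly continuous family of probability measures with $\int_0^T\!\int(a+|b|)\,d\mu_t\,dt<\infty$. Suppose that $\partial_t\mu=\frac12\partial^2(a\mu)-\partial(b\mu)$ in distributions. Then the associated martingale problem has a solution with marginals $\mu_t$. Equivalently, $d\xi=b\,dt+\sqrt a\,dB$ has a weak solution with these marginals.

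**(L)** [18, Lemma IX.3.3]. If a continuous semimartingale $\Delta$ satisfies $\int\mathbf 1_{\{\Delta>0\}}\Delta^{-1}d[\Delta]<\infty$ a.s. on a time interval, then its local time at zero is constant on that interval.

**(YW)** [12, Section 5.3.D]. Weak existence and pathwise uniqueness imply uniqueness in law and the existence of a strong solution.

We begin with a budget inequality for the problem at a single date. For $\gamma>0$ put
$$K_\gamma=v+\frac{|\theta-\gamma y|^2}{2\gamma},\qquad\beta=(\gamma-1)s,\qquad \ell(z)=e^{-\beta z-\beta^2/2}.$$
Completing the square and using (3.1), respectively, we get
$$v+g(h)-\frac{(\gamma-1)h}{2}=K_\gamma-\frac{(\gamma\eta_h-|\theta|)^2}{2\gamma}, \tag{4.1}$$
$$\frac{d}{dz}(h\varphi)=2s\,\big(v+g(h)-\kappa_h\big)\varphi . \tag{4.2}$$

**Lemma 4.1.** *For $h\in\mathcal H$ and $\gamma>0$,*
$$-2sK_1(1-\Phi)\le h\varphi\le2sK_1\Phi, \tag{4.3}$$
$$\langle\ell\kappa_h\rangle+\frac{\langle\ell(\gamma\eta_h-|\theta|)^2\rangle}{2\gamma}\le K_\gamma, \tag{4.4}$$
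$$\langle\ln\kappa_h\rangle\le\ln K_\gamma+\frac{\beta^2}2-\frac{\langle\ell(\gamma\eta_h-|\theta|)^2\rangle}{2\gamma K_\gamma}. \tag{4.5}$$

**Proof.** By (4.1) and (4.2), the function $S_h=2sK_1\Phi-h\varphi$ satisfies
$$\dot S_h=2s\big(\kappa_h+\tfrac12(\eta_h-|\theta|)^2\big)\varphi\ge0 . \tag{4.6}$$
So $h\varphi$ has limits at $\pm\infty$. They vanish because $h\varphi$ is integrable. This proves (4.3).

The same identities give
$$\frac{d}{dz}(\ell h\varphi)=2s\,\ell\varphi\Big(K_\gamma-\kappa_h-\frac{(\gamma\eta_h-|\theta|)^2}{2\gamma}\Big).$$
Integrate over $[-n,n]$. By (4.3) and $h\ge-|y|^2$,
$$(\ell h\varphi)(-n)-(\ell h\varphi)(n)\le2sK_1(\ell\Phi)(-n)+|y|^2(\ell\varphi)(n)\longrightarrow0 .$$
Since $\langle\ell\rangle=1$, we obtain (4.4).

Jensen's inequality gives $\langle\ln\kappa_h\rangle\le\ln\langle\ell\kappa_h\rangle+\beta^2/2$. Together with (4.4) and $\ln(1-u)\le-u$, this yields (4.5). $\square$

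### 4.1 Results and proofs of Section 3.1

The next proposition associates an element of $\mathcal H$ with almost every date of a competing strategy.

**Proposition 4.2.** *Let $\nu\in\mathcal U_0$ and $\tilde\nu\in\mathcal M(\nu)$. Then $\mathbf E(\|\tilde y\|_T^2+\tilde V_T)<\infty$, and $\tilde\nu=\nu$ a.e. on $[0,t_0]$. For $t>t_0$ put $Z_t=(\ln X_t^{\tilde\nu}-m_t)/s_t$. For almost all such $t$, the function*
$$h(z)=\mathbf E\big(|\tilde y_t|^2\mid Z_t=z\big)-|y_t|^2$$
*has a version in the set $\mathcal H$ for $p=p_t$, and*
$$\kappa_h(Z_t)-\mathbf E(\tilde v_t\mid Z_t)=|\theta_t|\eta_h(Z_t)-\mathbf E(\tilde y_t'\theta_t\mid Z_t)\ge0 . \tag{4.7}$$

**Proof.** Let $M=\int\tilde y'dW$. Itô's formula and $(\tilde y,\theta)_T\le\frac18\|\tilde y\|_T^2+2\|\theta\|_T^2$ give
$$\tfrac18\|\tilde y\|_T^2+\tilde V_T\le\ln x+R_T+2\|\theta\|_T^2-\ln X_T^{\tilde\nu}+\big(M_T-\tfrac14\|\tilde y\|_T^2\big).$$
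The last bracket equals $2\ln\mathcal E_T\le2\mathcal E_T$, where $\mathcal E$ is the stochastic exponential of $M/2$. We have $\mathbf E\mathcal E_T\le1$, and $\ln X_T^{\tilde\nu}$ is normal. This proves the integrability claim.

The process $\xi_t=\ln X_t^{\tilde\nu}-m_t$ has the marginal laws $N(0,s_t^2)$. It solves $d\xi_t=\tilde b_t\,dt+\tilde y_t'dW_t$, where
$$\tilde b_t=(\tilde y_t-y_t)'\theta_t-\tfrac12(|\tilde y_t|^2-|y_t|^2)-(\tilde v_t-v_t).$$
On $[0,t_0]$ it vanishes identically. Hence $\tilde y=0=y$ and $\tilde v=v$ a.e. there.

Let $f$ have derivative $\dot f\in C_c^1(\mathbb R)$. Compute $\mathbf Ef(\xi_t)$ once by Itô's formula and once from the normal law. This gives, for almost all $t$,
$$\mathbf E\Big(\dot f(\xi_t)\tilde b_t+\tfrac12\ddot f(\xi_t)\big(|\tilde y_t|^2-|y_t|^2\big)\Big)=0 .$$
Using a countable dense family, we can choose the exceptional set independently of $f$. For the remaining $t>t_0$, the identity says that
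$$\frac d{dz}(h\varphi)=2s_t\,\mathbf E(\tilde b_t\mid Z_t=z)\,\varphi$$
in distributions. So $h$ has a locally absolutely continuous version.

Comparison with (4.2) gives the equality in (4.7). The inequality is the conditional Cauchy–Schwarz inequality. In particular $\kappa_h\ge0$, so $h\in\mathcal H$. $\square$

**Proof of Theorem 3.2.**

*Step 1: measurability.* Extend the objective in (3.2), with $p=p_t$, by $-\infty$ outside $\mathcal H$. It is then a Borel function of $(t,h)$, with $h$ in the Polish space $W^{1,1}_{\rm loc}(\mathbb R)$. By the projection theorem, $\Lambda(p_t)$ is Lebesgue measurable, hence Borel outside a Borel null set $N$. We include $\{t:\theta_t=0\}$ in $N$.

Outside $N$ the unique maximizer $t\mapsto h_t$ has a Borel graph and is therefore Borel. So $h_t(z)$, $\eta_t(z)$ and $\kappa_t(z)$ are jointly Borel.

*Step 2: upper bound.* For $\tilde\nu\in\mathcal M(\nu)$, the wealth terms in $J(\tilde\nu)$ and $J(\nu)$ agree. Proposition 4.2 and the conditional Jensen inequality give
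$$J(\tilde\nu)-J(\nu)=\int_{t_0}^T\mathbf E\ln(\tilde v_t/v_t)\,dt\le\int_{t_0}^T\Lambda(p_t)\,dt. \tag{4.8}$$

*Step 3: a weak solution with the right laws.* Consider
$$d\xi_t=b_t(\xi_t)\,dt+\sqrt{a_t(\xi_t)}\,dB_t,\qquad\xi_0=0. \tag{4.9}$$
Here $a_t=b_t=0$ for $t\in[0,t_0]\cup N$. For all other $t$, with $g$ formed from $p_t$,
$$a_t(s_tz)=\eta_t(z)^2,\qquad b_t(s_tz)=v_t+g(h_t(z))-\kappa_t(z).$$
Let $\mu_t$ be the centred normal law with variance $s_t^2$. By (4.4) with $\gamma=1$, both $\langle\kappa_t\rangle$ and $\langle\eta_t^2\rangle$ are bounded in $t$. So the integrability condition in (S) holds.

For $f\in C_c^2(\mathbb R)$, identity (4.2) and integration by parts give, for almost all $t$,
$$\int\big(b_t\dot f+\tfrac12a_t\ddot f\big)d\mu_t=\tfrac12|y_t|^2\int\ddot f\,d\mu_t=\frac d{dt}\int f\,d\mu_t .$$
By (S), equation (4.9) has a weak solution with marginals $\mu_t$.

*Step 4: pathwise uniqueness.* Let $\xi$ solve (4.9). Put $Y_t=e^{\xi_t+m_t-R_t}$ and $\hat B_t=B_t+\int_0^t|\theta_u|\,du$. For $t>t_0$,
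$$dY_t=Y_t\,\eta_t(\xi_t/s_t)\,d\hat B_t-Y_t\,\kappa_t(\xi_t/s_t)\,dt .$$
By Lemma 3.1, the consumption term $Y_t\kappa_t(\xi_t/s_t)$ is an increasing function of $Y_t$. The same monotonicity and (4.4) give
$$e^{s_tz}\kappa_t(z)\int_z^\infty e^{-s_tw}\varphi(w)\,dw\le\langle\kappa_t\rangle\le K_1 .$$
Together with (4.3) and (3.1), this bounds $h_t$ and $\dot h_t$ on compact sets, uniformly in $t$. Therefore, for every $\delta>0$, the squared diffusion coefficient of $Y$ is locally Lipschitz on $(0,\infty)$, uniformly in $t\ge t_0+\delta$.

Let $\Delta$ be the difference of two such processes $Y$ driven by the same $B$. Since $(\sqrt u-\sqrt w)^2\le|u-w|$, we have $d[\Delta]_t\le C|\Delta_t|\,dt$ on $[t_0+\delta,T]$, with a finite random $C$. By (L), the local time of $\Delta$ at zero is constant there. It is continuous, $\delta$ is arbitrary, and $\Delta=0$ on $[0,t_0]$. So the local time vanishes.

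Tanaka's formula and the monotonicity of consumption now bound $|\Delta|$ by a stochastic integral with respect to $\hat B$. Pass to the equivalent measure under which $\hat B$ is a Brownian motion. The integral is then a non-negative local martingale starting at zero, so it vanishes. Thus $\Delta\equiv0$.

*Step 5: attainment and uniqueness.* By (YW), equation (4.9) has a strong solution with marginals $\mu_t$ for $B=\int\theta'dW/|\theta|$. Define $\hat\nu$ by (3.4) with $Z_t=\xi_t/s_t$, and set $\hat\nu=\nu$ on $[0,t_0]\cup N$. Then $X_t^{\hat\nu}=e^{m_t+\xi_t}$.

The moment bounds of Step 3 hold, and $\Lambda\ge0$ gives $\langle(\ln\kappa_t)_-\rangle\le\langle\kappa_t\rangle+|\ln v_t|$. Hence $\hat\nu$ is admissible. It belongs to $\mathcal M(\nu)$ and gives equality in (4.8).

Conversely, suppose that $\tilde\nu$ gives equality in (4.8). For almost all $t>t_0$, the function $h$ of Proposition 4.2 is then $h_t$, and equality holds both in Jensen's inequality and in (4.7). It follows that $\tilde v_t=\kappa_t(Z_t)$ and
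$$\mathbf E\big|\tilde y_t-\eta_t(Z_t)\theta_t/|\theta_t|\big|^2=0 .$$
So $\ln X^{\tilde\nu}-m$ solves (4.9), and Step 4 gives $\tilde\nu=\hat\nu$. $\square$

**Proof of Theorem 3.3.** The upper bound follows from (4.5). If $y=\theta$, then $\gamma=1$ shows that $D=\Lambda=0$. Assume now that $y\ne\theta$.

The function in (3.5) is positive and tends to infinity at both ends of $(0,\infty)$. So it has a minimizer $\gamma$, and $D>0$. Put
$$k=K_\gamma/v\ge1,\qquad h_0=|\theta|^2/\gamma^2-|y|^2 .$$
Then $D=\ln k+\beta^2/2$. Since $\partial_\gamma K_\gamma=-h_0/2$, the first order condition reads $h_0=2s\beta K_\gamma$. By (4.1),
$$v+g(h_0)=K_\gamma(1+\beta^2).$$

Let $\chi:\mathbb R\to[0,1]$ be even and Lipschitz, with compact support. The function $g$ is concave and $g(0)\ge0$, so $g(\chi h_0)\ge\chi g(h_0)$. Therefore
$$\frac{\kappa_{\chi h_0}}v\ge1+u,\qquad u=A_1\chi+A_2(z\chi-\dot\chi), \tag{4.10}$$
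where $A_1=k(1+\beta^2)-1>0$ and $A_2=k\beta$. Since $z\chi-\dot\chi$ is odd, $\langle u\rangle=A_1\langle\chi\rangle$.

Fix $\chi\not\equiv0$ and replace it by $\epsilon\chi$. For small $\epsilon>0$ we get
$$\Lambda\ge\epsilon A_1\langle\chi\rangle-O(\epsilon^2)>0 .$$

Because $\Lambda\ge0$, it suffices to prove the lower estimate when $D$ is below an absolute constant. From here on, all implied constants are absolute. We have
$$A_1=\ln k+\beta^2+O(D^2)=O(D),\qquad A_2^2=\beta^2+O(D^2)=O(D).$$
Take $n=D^{-1/4}$ and $\chi(z)=\min(1,(n+1-|z|)_+)$. The set $\{|z|>n\}$ has Gaussian measure at most $3/n^4=3D$. Moreover,
$$|u|\le A_1+|A_2|(n+2)\le\tfrac12$$
for small $D$, so $\chi h_0\in\mathcal H$.

Integration by parts gives $\langle(z\chi-\dot\chi)^2\rangle=\langle\chi^2\rangle+\langle\dot\chi^2\rangle$. Using parity, and $|u|\le A_1+|A_2|(|z|+1)$ for the fourth moment, we obtain
$$\langle u\rangle\ge A_1(1-3D),\qquad\langle u^2\rangle\le A_1^2+A_2^2(1+3D),\qquad\langle u^3\rangle\ge0,\qquad\langle u^4\rangle=O(D^2).$$
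For $|u|\le1/2$ we have $\ln(1+u)\ge u-u^2/2+u^3/3-u^4$. Thus (4.10) yields
$$\Lambda\ge A_1-\tfrac12A_2^2-O(D^2)=D-O(D^2).\qquad\square$$

**Proof of Theorem 3.5.** Let $D_t^\varepsilon$ be the value (3.5) for $\nu^\varepsilon$ at date $t$. The choice $\gamma=\varepsilon^{-2/3}$ gives $D_t^\varepsilon\le C\varepsilon^{2/3}$ for small $\varepsilon$, uniformly in $t$.

Fix $t>0$ with $\theta_t\ne0$, and let $\gamma_\varepsilon$ be a minimizer in (3.5). The bound on the second term of (3.5) gives $\gamma_\varepsilon=O(\varepsilon^{-2/3})$, so $\gamma_\varepsilon y_t^\varepsilon\to0$. The bound on the first term then gives $1/\gamma_\varepsilon=O(\varepsilon^{2/3})$. Hence $\varepsilon^{2/3}\gamma_\varepsilon$ stays in a compact subset of $(0,\infty)$.

Substitute $\gamma=\varepsilon^{-2/3}\Gamma$ in (3.5) and divide by $\varepsilon^{2/3}$. The result converges, locally uniformly in $\Gamma>0$, to
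$$\frac{|\theta_t|^2}{2\bar v_t\Gamma}+\frac{\Gamma^2\|\bar y\|_t^2}2 .$$
This function has the unique minimizer $\Gamma_t=(|\theta_t|^2/(2\bar v_t\|\bar y\|_t^2))^{1/3}$. Its minimum is $\frac34(2|\theta_t|^4\|\bar y\|_t^2/\bar v_t^2)^{1/3}$. Now (3.6) follows from Theorems 3.2 and 3.3 by dominated convergence. We also obtain $\varepsilon^{2/3}\gamma_\varepsilon\to\Gamma_t$.

Apply (4.5) to the maximizer, with $\gamma=\gamma_\varepsilon$. The lower bound of Theorem 3.3 gives
$$\langle\ell(\gamma_\varepsilon\eta_t^\varepsilon-|\theta_t|)^2\rangle\le2C_0\gamma_\varepsilon K_{\gamma_\varepsilon}(D_t^\varepsilon)^2=O(\varepsilon^{2/3}).$$
Since $\beta\to0$, we have $\ell\to1$ locally uniformly. So $\gamma_\varepsilon\eta_t^\varepsilon\to|\theta_t|$ in Gaussian measure. As $Z_t$ is standard normal, (3.4) proves the second assertion. $\square$

**Proof of Proposition 3.6.** Here $t_0=0$. Fix a date at which Proposition 4.2 and the dominance assumption hold. Take $\gamma=1/\tau_t$, so that $K_\gamma=v_t$.

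The variable $\ell(Z_t)\tilde v_t$ is a constant multiple of $(X_t^{\tilde\nu})^{-\gamma}\cdot\tilde v_tX_t^{\tilde\nu}$. For given laws of the two factors, the expectation of their product is least when they are oppositely ordered. They are so ordered under $\nu$. Hence dominance gives $\mathbf E(\ell(Z_t)\tilde v_t)\ge v_t$.

By (4.4) and (4.7), we must have $\eta_h=|y_t|$ and equality in (4.7). Thus $h=0$, $\tilde y_t=y_t$ and $\mathbf E(\tilde v_t\mid Z_t)=v_t$.

The two consumptions therefore have the same mean. By dominance they have the same law, which gives $\mathbf E\ln\tilde v_t=\ln v_t$. Strict concavity of the logarithm now gives $\tilde v_t=v_t$. $\square$

### 4.2 Results and proofs of Section 3.2

**Proof of Corollary 3.7.** If $\|y\|_T>0$, apply Corollary 3.4.

Otherwise $y=0$ a.e. Put $\nu^\varepsilon=(\varepsilon\theta,(1-M\varepsilon)v)$ with a constant $M$. Since $F(u)=O(u)$ near zero,
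$$L_t(\nu^\varepsilon)\ge-(1-M\varepsilon)V_T-C\varepsilon,$$
where $C$ does not depend on $M$. For $M\ge C/V_T$ and small $\varepsilon$, this is at least $-V_T\ge\ln(1-\zeta)$. So $\nu^\varepsilon$ satisfies (2.2), and all of $\mathcal M(\nu^\varepsilon)$ satisfies the risk bound.

By (2.1), $J(\nu^\varepsilon)=J(\nu)+O(\varepsilon)$. By Theorem 3.5, $G(\nu^\varepsilon)$ is of exact order $\varepsilon^{2/3}$. Hence $J(\nu^\varepsilon)+G(\nu^\varepsilon)>J(\nu)$ for small $\varepsilon$. $\square$

**Proof of Theorem 3.9.** (i) We have $\rho\le\|\theta\|_T$. Every limit point of $\rho$ solves the equation in (3.8) for $\lambda=\lambda_{\max}$, and is therefore zero. Hence $y^\lambda/\rho\to\bar y$ and $v^\lambda\to\bar v$ uniformly. Apply Theorem 3.5 with $\varepsilon=\rho$. Formula (2.1) gives $0<H_\lambda=O(\rho)$.

(ii) Take any sequence of parameters with $\delta=\lambda q\to0$. By (3.7), $\lambda\to0$. Equation (3.8) gives $\|\theta\|_T-\delta\le\rho\le\|\theta\|_T$. Therefore, uniformly in $t$,
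$$\frac{1-\tau_\lambda(t)}\delta\longrightarrow w_t:=\frac1{\|\theta\|_T\,\omega(t)}. \tag{4.11}$$
By (2.1),
$$\begin{aligned}\Pi_\lambda&=\frac12\int_0^T\omega(1-\tau_\lambda)^2|\theta|^2dt+\int_0^T\Big(\ln\Big(1+\frac\lambda\omega\Big)-\frac\lambda{\omega+\lambda}\Big)dt\\
&=\frac{\delta^2}{2\|\theta\|_T^2}\Big(\int_0^T\frac{|\theta|^2}\omega\,dt+\frac{T\|\theta\|_T^2}{(T+1)q^2}+o(1)\Big).\end{aligned}$$

The choice $\gamma=1$ in (3.5) gives $D(p_t)\le C\delta^2$, uniformly in $t$. For fixed $t>0$, a minimizer thus has the form $\gamma=1+\delta\Gamma$ with $\Gamma$ bounded. Consequently,
$$\frac{D(p_t)}{\delta^2}\longrightarrow\frac12\min_{\Gamma\in\mathbb R}\Big\{\omega(t)|\theta_t|^2(w_t-\Gamma)^2+\|\theta\|_t^2\Gamma^2\Big\}
=\frac{w_t^2}2\,\frac{\omega(t)|\theta_t|^2\|\theta\|_t^2}{\omega(t)|\theta_t|^2+\|\theta\|_t^2}.$$
Theorems 3.2 and 3.3 and dominated convergence finish the proof. $\square$

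**Proof of Corollary 3.10.** Fix $T$ and a constant $\theta$. Let $q\to\infty$ with $\lambda=q^{-3/2}$, so that $\delta=\lambda q=q^{-1/2}\to0$. For large $q$ we have $\lambda<\lambda_{\max}$, and (3.7) holds.

The weight $\tau_\lambda$ is decreasing in $t$, so (4.11) gives
$$q(\|\theta\|_T-\rho)\ge q(1-\tau_\lambda(0))\|\theta\|_T\sim\frac{q\delta}{T+1}\longrightarrow\infty .$$
Since $-L_T(\nu^\lambda)\le q\rho+\ln(T+1)$, condition (3.9) holds for large $q$. By (3.10), the ratio tends to
$$1-\frac{T}{(T+1)\ln(T+1)}.$$
Finally let $T\to\infty$. $\square$

## Appendix

### A.1 Results for Section 3.1

**Proof of Lemma 3.1.** Put $\psi(z)=e^{sz}\varphi(z)$. Definition (3.1) is equivalent to
$$\kappa_h=v-y'\theta+|\theta|\eta_h-\frac1{2s\psi}\frac d{dz}(h\psi). \tag{A.1}$$
The map $h\mapsto\kappa_h$ is concave, so $\mathcal H$ is convex. By Lemma 4.1, $\Lambda$ is finite. Since $g$ is strictly concave, there is at most one maximizer.

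*Existence.* Along a maximizing sequence, the functions $\kappa_h$ are bounded in $L^1(\varphi)$ by (4.4). Komlós' theorem [15] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. Taking such means and using concavity, we find $h_n\in\mathcal H$ and $0\le k_n\le\kappa_{h_n}$ with
$$k_n\to k\ \text{ a.e.},\qquad\langle\ln(k_n/v)\rangle\to\Lambda .$$
The positive parts of $\ln k_n$ are uniformly integrable. Fatou's lemma for the negative parts gives $\langle\ln(k/v)\rangle\ge\Lambda$.

The functions $S_{h_n}$ in (4.6) are non-decreasing with values in $[0,2sK_1]$. By Helly's theorem we may assume that $h_n\to h$ pointwise. Then $h\ge-|y|^2$, and $\langle|h|\rangle<\infty$ by (4.4) and Fatou's lemma. Applying Fatou's lemma to (4.6) on each interval, we obtain
$$dS_h=2s\big(k+\tfrac12(\eta_h-|\theta|)^2\big)\varphi\,dz+2se^{-sz}\mu(dz)$$
for a measure $\mu\ge0$ with $\int e^{-sz}\mu(dz)\le K_1$. Equivalently,
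$$d(h\psi)=2s\big(v-y'\theta+|\theta|\eta_h-k\big)\psi\,dz-2s\,\mu(dz).$$

To remove $\mu$, put
$$f(z)=\int_{(-\infty,z]}(1+w-z)_+\,\mu(dw)\ge0.$$
Then $df=\mu(dz)-\mu((z-1,z])\,dz$ and $\langle f/\psi\rangle\le K_1$. Thus $h^*=h+2sf/\psi\ge h$ is $\varphi$-integrable and has a locally absolutely continuous version. By (A.1), $\kappa_{h^*}\ge k$. So $h^*$ is a maximizer. From now on we call it $h$.

*Monotonicity of consumption.* Let $c(z)=e^{sz}\kappa(z)$. Let $c^\uparrow$ be the non-decreasing function with the same distribution under $\varphi\,dz$. Then
$$f(z)=\int_{-\infty}^z(c-c^\uparrow)\varphi\,dw\ge0,$$
and Fubini's theorem gives $\langle f/\psi\rangle\le\langle\kappa\rangle/s$. By (A.1),
$$\kappa_{h+2sf/\psi}\ge\kappa-\dot f/\psi=e^{-sz}c^\uparrow .$$
Since $\langle\ln c^\uparrow\rangle=\langle\ln c\rangle$, the function $h+2sf/\psi$ is also a maximizer. Uniqueness gives $f=0$, so we may take $c=c^\uparrow$.

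As $\langle\ln c\rangle$ is finite, $c$ is positive. Hence $\kappa$ and $1/\kappa$ are locally bounded, and $h$ is locally Lipschitz.

*Positivity of $\eta$.* For $0\le\chi\in C_c^1(\mathbb R)$ and small $\epsilon>0$, we have $h+\epsilon\chi\in\mathcal H$. The quotients $\epsilon^{-1}\ln(\kappa_{h+\epsilon\chi}/\kappa)$ are uniformly bounded below and have non-positive $\varphi$-integrals. On $\{\chi>0\}$ their limit is $|\theta|\chi/(2\eta\kappa)$ plus a bounded function. By Fatou's lemma, $1/\eta$ is locally integrable.

Suppose that $a=\eta^2$ vanishes at $z_0$. We have
$$\dot a=zh+2s\big(v+g(h)-e^{-sz}c\big).$$
Since $c$ is non-decreasing and $z_0$ minimizes $a$, the one-sided limits satisfy $\dot a(z_0+)\le\dot a(z_0-)\le0$. The same formula then gives, for $z>z_0$ close to $z_0$,
$$\dot a(z)\le C(z-z_0)+C\sqrt{a(z)} .$$
So $A(\delta)=\max_{[z_0,z_0+\delta]}a$ satisfies $A(\delta)\le C\delta^2+C\delta\sqrt{A(\delta)}$. Therefore $A(\delta)=O(\delta^2)$, which contradicts the local integrability of $1/\eta$. Hence $\eta>0$ everywhere.

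*The Euler equation.* Variations $\chi\in C_c^1(\mathbb R)$ of either sign are now allowed. By (A.1), they give
$$\int\frac1c\Big(\frac{s|\theta|}\eta\,\chi\psi-\frac d{dz}(\chi\psi)\Big)dz=0 .$$
Thus $1/c$ has the distributional derivative $-s|\theta|/(\eta c)$, which is (3.3). Smoothness follows by differentiating (3.1) and (3.3) repeatedly. $\square$

### A.2 Results for Section 3.2

**Proof of Lemma 3.8.** By (2.1), up to a constant, $J(\nu)+\lambda L_T(\nu)$ equals
$$\int_0^T\Big((\omega+\lambda)\big(y'\theta-\tfrac12|y|^2-v\big)+\ln v\Big)dt-\lambda q\|y\|_T .$$
We have $\|y\|_T\ge(y,y^\lambda)_T/\rho$, with equality at $y=y^\lambda$. After this replacement the integrand is strictly concave in $(y,v)$. By (3.8), its pointwise maximizer is $(y^\lambda,v^\lambda)$. Hence $\nu^\lambda$ is the unique maximizer of $J$ over $\mathcal U$ subject to $L_T(\nu)\ge L_T(\nu^\lambda)$.

It remains to check the earlier dates, which we do as in [14]. We have $\tau_\lambda(t)\ge\tau_\lambda(0)/(T+1)$ and $\|y^\lambda\|_t\le\tau_\lambda(0)\|\theta\|_T$. So (3.7) gives, for almost all $t$,
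$$\frac d{dt}L_t(\nu^\lambda)\le\tau_\lambda(t)|\theta_t|^2\Big(1-\frac{q\,\tau_\lambda(t)}{2\|y^\lambda\|_t}\Big)-v_t^\lambda<0 .$$
Thus $L_T(\nu^\lambda)<0$, and (2.2) holds with $\zeta=\zeta_\lambda$. $\square$
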